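\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\title{A sharp degree threshold for the mean-field description\\ of acyclic preference-based systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stable configuration of an acyclic preference system can be estimated by a mean-field recursion, which treats the availabilities of different nodes as independent. We determine the degrees for which this estimate is correct whatever the preferences. Consider $N$ nodes with bounded quotas, and an Erd\H{o}s--R\'enyi acceptance graph of degree $d$ drawn independently of the preferences. If
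\[
d\le \sqrt N\,\exp\Big(-(1+\varepsilon)\sqrt{\tfrac12\log N\log\log N}\Big),
\]
then, for all acyclic preferences, the recursion gives the law of the mates of every node up to a vanishing error in total variation. The bound is sharp, including the constant in the exponent. If $d=o(N)$ exceeds the same expression with $1-\varepsilon$ in place of $1+\varepsilon$, there is an instance with unit quotas in which the true and predicted laws of some node are asymptotically singular.
\end{abstract}

\noindent\textbf{Keywords:} acyclicity, stable $b$-matching, greedy matching, mean field, sharp threshold.

\tableofcontents

\section{Introduction}

Stable matchings were introduced as a model of admissions and marriages~\cite{GS}. They also describe distributed systems in which each node selects a few partners on the basis of measurements such as bandwidth or latency. The preferences produced by such measurements are usually acyclic. The system then has a single stable configuration~\cite{ALMO,GLM}, and local improvements lead to it~\cite{M}.

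To evaluate the system, one needs to know who is matched with whom. Gai, Mathieu, de Montgolfier and Reynier~\cite{GMMR} proposed a mean-field recursion for node-based preferences on a random acceptance graph. Mathieu, Postelnicu and Reynier~\cite{MPR} extended it to all acyclic preferences, and derived from it their results on stratification and on power-law ranks. The recursion rests on one hypothesis, Assumption~1 of~\cite{MPR}: whether $i$ is available for $j$ is independent of whether $j$ is available for $i$. In~\cite{MPR} this is expected to be accurate for a large number $N$ of nodes and a small acceptance probability $p$. It is supported there by simulations, and by an exact computation for node-based simple matching at constant degree. Two questions remain:
\begin{itemize}
\item \emph{Is the recursion correct for all acyclic preferences?} Measured preferences have no symmetry, so a useful guarantee should not depend on a model for them.
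\item \emph{How large can the degree $d=pN$ be?} The degree is the main design parameter of the overlay, and a large degree gives the nodes better mates.
\end{itemize}

Rigorous descriptions are known for particular preferences: independent marks~\cite{ADS}, distances in high dimension~\cite{HMP}, and two-sided node-based preferences~\cite{AHHL}. For arbitrary edge orders, related independence arguments are used in online edge coloring~\cite{KLSST} and in contention resolution with vanishing edge probabilities~\cite{MMN}. Arnosti~\cite{A} proposed a similar model for general two-sided markets, and checked its accuracy for small capacities numerically. The closest general result is due to Allmeier and Gast~\cite{AG}. They prove an $O(1/N)$ mean-field error for fully heterogeneous populations with bounded rates and a bounded time horizon, which corresponds here to bounded $d$. When $d$ grows, the standard tools (approximation by a tree, or Gr\"onwall's lemma) lose a factor exponential in $d$, so they stop at degrees of order $\log N$.

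\subsection{Contribution}

We answer both questions for bounded quotas and for Erd\H{o}s--R\'enyi acceptance graphs that are independent of the preferences.

First, we prove that the recursion gives the law of the mates of any node with an error at most $d^{2+o(1)}/N$ for large $d$, uniformly over all acyclic preferences. The same bound holds for the joint law of any fixed number of nodes. So the independence hypothesis is asymptotically true up to degree $N^{1/2-o(1)}$.

Then we show that a large $N$ and a small $p$ are not enough in general. Some acyclic preferences collect the fluctuations of the whole system, amplify them, and pass them to a single node. For that node, the recursion predicts the wrong group of mates with probability tending to one.

The two bounds match beyond the leading power of $N$. They locate the threshold at
\begin{equation}\label{eq:threshold}
d=\sqrt N\,\exp\Big(-(1+o(1))\sqrt{\tfrac12\log N\log\log N}\Big).
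\end{equation}

\subsection{Roadmap}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:formulas} writes the exact and mean-field recursions in a common form. Section~\ref{sec:upper} states the error bound. Section~\ref{sec:lower} states the converse and deduces the threshold. Section~\ref{sec:conclusion} concludes. The two main proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Model and notation}\label{sec:model}

We use the model of~\cite{MPR}. There are $N$ nodes.

\paragraph{Quotas} Node $i$ can have at most $b(i)$ mates, where $0\le b(i)\le b$. The bound $b\ge1$ is fixed throughout.

\paragraph{Marks} Each pair of nodes has a mark, and nodes prefer smaller marks. All acyclic preferences can be represented in this way~\cite{ALMO,GLM}. We take the marks distinct, and list the pairs as $e_1,\dots,e_M$ by increasing mark. This order is arbitrary, but it is fixed before the acceptance graph is drawn. Random marks that are independent of the graph are covered by conditioning on them.

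\paragraph{Acceptance graph} The pair $e_t$ is acceptable if $\xi_t=1$, where the $\xi_t$ are independent Bernoulli variables of parameter $p$. We call $d=pN$ the degree.

\medskip
The stable configuration is obtained greedily: go through the list, and keep each acceptable pair whose two nodes both have some quota left. For a set $R$ of nodes, $D_R$ is the joint law of their sets of stable mates, and $D_v=D_{\{v\}}$. Laws are compared with $\|D-D'\|_{\TV}=\max_{\mathcal A}|D(\mathcal A)-D'(\mathcal A)|$. Logarithms are natural, and for $x\ge3$ we put
\[
\LL(x)=\exp\sqrt{\log x\,\log\log x}.
\]

\section{Exact and mean-field formulas}\label{sec:formulas}

\subsection{Exact recursion}

A \emph{slot} is a pair $(i,c)$, where $i$ is a node and $1\le c\le b$. A \emph{state} is a vector $s$ indexed by the slots, with $1\ge s_{i,1}\ge\dots\ge s_{i,b}\ge s_{i,b+1}:=0$. We read $s_{i,c}$ as the probability that $i$ has at least $c$ units of quota left, and we write
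\[
x_i=s_{i,1},\qquad \pi_{i,c}=s_{i,c}-s_{i,c+1}.
\]
Given parameters $q_t\in[0,1]$, step $t$ changes only the two nodes of $e_t=\{i,j\}$:
\begin{equation}\label{eq:step}
s_{i,c}(t)=s_{i,c}(t-1)-q_t\,x_j(t-1)\,\pi_{i,c}(t-1),
\end{equation}
and likewise with $i$ and $j$ exchanged. This maps states to states.

Start from $s_{i,c}(0)=\one\{c\le b(i)\}$. With $q_t=\xi_t$, all coordinates stay in $\{0,1\}$ and~\eqref{eq:step} is the greedy algorithm. We denote this random trajectory by $s(t;\xi)$.

\subsection{Mean-field approximation}

With the same start and $q_t=p$ for all $t$, we get the deterministic trajectory $s(t;p)$. The \emph{mean-field law} $\hat D_v$ of the mates of $v$ is defined from it. At each step $t$ with $e_t=\{v,j\}$, node $v$ receives an \emph{offer} from $j$ with probability $p\,x_j(t-1)$. The offers are independent, and $v$ keeps the first $b(v)$ of them.

This is the generic mean-field formula of~\cite{MPR}. Indeed, for $e_t=\{i,j\}$, let $S_{i,c}=s_{i,b(i)-c+1}(t-1;p)$ be the predicted probability that $i$ has fewer than $c$ mates better than $j$. Under $\hat D_i$, node $j$ is the $c^{th}$ mate of $i$ with probability
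\[
p\,(S_{i,c}-S_{i,c-1})\,S_{j,b(j)}.
\]

\section{Arbitrary acyclic preferences}\label{sec:upper}

\subsection{Accuracy theorem}

\begin{theorem}\label{th:upper}
For each $b$ there is a nondecreasing function $\Gamma_b$, with $\Gamma_b(d)=\LL(d)^{1+o(1)}$ as $d\to\infty$, such that the following holds for all $N$, all $p\le\frac14$, all marks and all quotas bounded by $b$. For every set $R$ of nodes,
\begin{equation}\label{eq:tv}
\Big\|D_R-\bigotimes_{v\in R}\hat D_v\Big\|_{\TV}\le |R|^2\,\frac{d(d+1)}{N}\,\Gamma_b(d)^2 .
\end{equation}
Moreover, for every $t$,
\begin{equation}\label{eq:l1}
\sum_{i,c}\big|\E\, s_{i,c}(t;\xi)-s_{i,c}(t;p)\big|\le d\,\Gamma_b(d).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Since $\Gamma_b(d)=d^{o(1)}$, the theorem has two direct consequences:
\begin{itemize}
\item The events \emph{$i$ has fewer than $b(i)$ mates better than $j$} and \emph{$j$ has fewer than $b(j)$ mates better than $i$} have a covariance of absolute value at most $6d(d+1)\Gamma_b(d)^2/N$. This is a quantitative form of Assumption~1 of~\cite{MPR}.
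\item The expected number of stable links with a mark below any given value is predicted within $\frac12d\,\Gamma_b(d)$, whatever $N$ is. This error is $o(N)$ as soon as $d\le N^{1-\varepsilon}$.
\end{itemize}

\subsection{Method}

Two ingredients of the proof are classical. The first is to replace the $\xi_t$ by their means one at a time, as in Lindeberg's method or the generator comparison of~\cite{AG}. This reduces the error to second derivatives of the recursion. The second is that changing one unit of quota modifies a greedy matching along a single alternating path, a property related to the absence of fan-out in comparator circuits~\cite{MS}. In the mean-field recursion, this path becomes a Markov chain.

The new ingredients are two estimates on that chain, valid for every order of the pairs. The first says that, outside an average of at most three of its visits, the chain is spread over at least $1/(p\,\LL(d)^{1+o(1)})$ nodes. The second controls the interaction of two independent copies of the chain. They may meet many times, but the total effect of their meetings is small.

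\section{Worst-case preferences}\label{sec:lower}

\subsection{Failure theorem}

\begin{theorem}\label{th:lower}
Fix $0<\varepsilon<\frac12$. Let $p\to0$ and $N\ge p^{-2}\LL(1/p)^{-2+4\varepsilon}$, and let all quotas be $1$. There are marks, a node $v$ and a set $U$ of nodes such that $v$ has its mate in $U$ with probability $1-o(1)$ under $\hat D_v$, and with probability $o(1)$ under $D_v$.
\end{theorem}

The construction is in Appendix~\ref{app:lower}. Its amplifier is a tree of small groups of nodes. It uses the instability of the map $x\mapsto e^{-cx}$ for large $c$, which is familiar from the work of Karp and Sipser~\cite{KS}. A perturbation cannot be copied to all the leaves of the tree, so the marks make the same perturbation visit them one after the other.

\subsection{Threshold}

Let $\mathrm{Err}_b(N,d)$ be the maximum of $\|D_v-\hat D_v\|_{\TV}$ over all marks, all quota vectors bounded by $b$, and all nodes $v$.

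\begin{theorem}\label{th:threshold}
Fix $b\ge1$ and $0<\varepsilon<1$, and let $N\to\infty$.
\begin{itemize}
\item If $d\le\sqrt N\,\LL(\sqrt N)^{-1-\varepsilon}$, then $\mathrm{Err}_b(N,d)\to0$.
\item If $d\ge\sqrt N\,\LL(\sqrt N)^{-1+\varepsilon}$ and $d=o(N)$, then $\mathrm{Err}_b(N,d)\to1$.
\end{itemize}
\end{theorem}

As $\log\LL(\sqrt N)\sim\sqrt{\frac12\log N\log\log N}$, this is the threshold~\eqref{eq:threshold}.

\begin{proof}
In the first case,~\eqref{eq:tv} bounds the error by $(d^2/N+N^{-1/2})\LL(\sqrt N)^{2+o(1)}$, which tends to $0$.

In the second case, we claim that $Np^2\ge\LL(1/p)^{-2+2\varepsilon}$. This is clear if $p\ge N^{-1/2}$. Otherwise $\LL(1/p)\ge\LL(\sqrt N)$, and the claim follows from $Np^2=d^2/N$. Theorem~\ref{th:lower}, applied with $\varepsilon/2$, concludes.
\end{proof}

\subsection{Discussion}

The threshold has a simple interpretation. The number of free nodes can fluctuate by about $\sqrt N$. One additional free node normally changes the fate of a given node with probability of order $p$. Well-chosen marks multiply this influence by a factor close to $\LL(d)$, and no marks do much better. The recursion can fail once $p\sqrt N\LL(d)$ reaches $1$.

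This is a worst-case threshold. The marks of Theorem~\ref{th:lower} are artificial, and a particular family of preferences may follow the recursion at much higher degrees. The results are also asymptotic, and we have not tried to make the constants small. They concern the generic recursion, and not the further approximations used in~\cite{MPR} to solve it in closed form.

\section{Conclusion}\label{sec:conclusion}

For bounded quotas and an independent Erd\H{o}s--R\'enyi acceptance graph, the mean-field recursion describes the mates of every node, for all acyclic preferences, up to the degree~\eqref{eq:threshold}. In that range it can be applied to a measured mark matrix without any model for the marks. For larger degrees $d=o(N)$, it can be entirely wrong for an individual node, although it still predicts the expected number of links within $o(N)$ for $d\le N^{1-\varepsilon}$.

\appendix

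\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

The proof has four steps:
\begin{itemize}
\item we represent the first derivatives of the recursion by a random walk;
\item we show that this walk stays spread out;
\item we bound the second derivatives by using two independent walks;
\item we replace the variables $\xi_t$ by $p$, one at a time.
\end{itemize}

Here $p\le\frac14$, and $C$ denotes constants that depend only on $b$. We write $\Delta f(n)=f(n)-f(n-1)$. A \emph{flow} is a trajectory of~\eqref{eq:step} with all $q_t=p$, from any initial state, along any list $e_1,\dots,e_M$ of distinct pairs. The part of a flow after a given time is again a flow, so all estimates below can be restarted at any time.

\subsection{The walk}

Fix a flow. Give node $j$ a counter that is initially at least $c$ with probability $s_{j,c}(0)$. At each step $n$ with $e_n=\{i,j\}$, it receives an independent offer with probability $p\,x_i(n-1)$, and each offer lowers it by one until it reaches $0$. By~\eqref{eq:step}, the counter is at least $c$ at time $t$ with probability $s_{j,c}(t)$.

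Let $u_j(t)$ be the expected number of offers to $j$ up to time $t$. A sum of independent Bernoulli variables with mean $u$ is less than $b$ with probability at most $e^{b-u/2}$. Also, step $n$ lowers $\sum_c s_{j,c}$ by $x_j(n-1)\Delta u_j(n)$. Hence, for $t\le t'$,
\begin{equation}\label{eq:decay}
x_j(t')\le x_j(t)\,e^{b-(u_j(t')-u_j(t))/2},\qquad
\sum_{n>t}x_j(n-1)\Delta u_j(n)\le b\,x_j(t).
\end{equation}

We define a Markov chain $W_t$ on the slots, carrying a sign $\chi_t=\pm1$. At step $n$ it can move only if its node belongs to $e_n$. If $W_{n-1}=(i,c)$ and $e_n=\{i,j\}$, it moves with probability $p\,x_j(n-1)$, as follows:
\begin{itemize}
\item if $c\ge2$, it goes to $(i,c-1)$ and keeps its sign;
\item if $c=1$, it \emph{jumps} to node $j$ and changes its sign. The jump to $(j,c')$ has probability $p\,\pi_{j,c'}(n-1)$.
\end{itemize}
The signed transition probabilities are the entries of the Jacobian of~\eqref{eq:step}. So, if $\partial_\alpha$ is the derivative with respect to $s_\alpha(0)$,
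\begin{equation}\label{eq:first}
\partial_\alpha s_\gamma(t)=\E\big[\chi_t\one\{W_t=\gamma\}\mid W_0=\alpha,\ \chi_0=1\big].
\end{equation}
The same computation shows that~\eqref{eq:step} does not increase $\ell^1$ distances between states, for any $q_t\in[0,1]$.

From now on the walk starts from an arbitrary slot. A \emph{visit} is a maximal time interval that it spends at one node. During a visit to $j$, the second coordinate of the walk behaves like the counter of $j$. A visit involves at most $b$ moves, including the jump that ends it. We will often use that each pair occurs at most once in the list: during one visit, the node of the walk is paired with a given node at most once.

\begin{lemma}\label{lem:visits}
The expected number of visits is at most $H:=8d+4$.
\end{lemma}

\begin{proof}
The quantity $p\sum_jx_j$ is initially at most $d$, and each step lowers it by at most $2p^2\le\frac18$. So we can cut time into at most $\frac83d+1$ intervals, on each of which it decreases by at most $\frac12$.

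Let $[t_0,t_1]$ be such an interval, and suppose that the walk is at node $i$ at some time in it. Its next jump can lead to $j$ only at the step $n$ with $e_n=\{i,j\}$. The probability that this happens, and that the walk then leaves $j$ by time $t_1$, is at most
\[
p\sum_c\pi_{j,c}(n-1)\,\prob\big(j\text{ gets at least $c$ offers in }(n,t_1]\big)\le p\,\big(x_j(t_0)-x_j(t_1)\big).
\]
Summing over $j$, the probability of two more jumps within the interval is at most $\frac12$. By the Markov property, the expected number of jumps in the interval is at most $\sum_{k\ge1}2^{-\lfloor k/2\rfloor}=3$.
\end{proof}

\subsection{Spreading}

The walk \emph{tests} $j$ at step $n$ if $e_n=\{i,j\}$ and $W_{n-1}=(i,1)$. Let $T_j(t)$ be the expected number of tests of $j$ up to time $t$. Let $w_{j,c}(t)$ be the probability that $W_t=(j,c)$ and that the walk is not in its first visit. Put $w_j=\sum_cw_{j,c}$.

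\begin{lemma}\label{lem:tests}
We have $w_{j,c}(t)\le2p\,T_j(t)\,\pi_{j,c}(t)$ and $w_j(t)\ge p\,T_j(t)\,x_j(t)$.
\end{lemma}

\begin{proof}
Decompose according to the step $n$ at which the current visit began:
\[
w_{j,c}(t)=p\sum_{n\le t}\Delta T_j(n)\,\pi^{(n)}_{j,c}(t),
\]
where $\pi_j^{(n)}$ is the law of the counter of $j$ conditioned on no offer at step $n$. This condition has probability at least $\frac12$, so $\pi^{(n)}_{j,c}\le2\pi_{j,c}$. Removing an offer can only raise the counter, so $\sum_{c\ge1}\pi^{(n)}_{j,c}\ge x_j$.
\end{proof}

For $\lambda\ge2$, call the walk \emph{$\lambda$-special} at time $t$ if it is in its first visit, or at a node $j$ with $T_j(t)>\lambda$. A visit is $\lambda$-special if it contains such a time. Let $J(\lambda)$ be the expected number of these visits. Then $1\le J(\lambda)\le H$. The next lemma is the source of the function $\LL$.

\begin{lemma}\label{lem:boot}
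If $\Lambda=16(b+\log\lambda)\lambda$, then $J(\Lambda)\le1+135\,J(\lambda)/\lambda$.
\end{lemma}

\begin{proof}
Write $J=J(\lambda)$. Split $T_j=T_j^{s}+T_j^{o}$, where $T_j^s$ counts the tests at steps $n$ such that the walk is $\lambda$-special at time $n-1$. By Lemma~\ref{lem:tests}, applied to the node that makes the test,
\begin{equation}\label{eq:ordinary}
\Delta T_j^o(n)\le2\lambda\,\Delta u_j(n).
\end{equation}
We only need to consider nodes for which $T_j$ eventually exceeds $\lambda$. Let $t_j$ be the first time it does. A visit to $j$ that contains $t_j$ is $\lambda$-special, so $\sum_jw_j(t_j)\le J$. Also $\sum_jw_j(t)\le1$ for each $t$. The lower bound of Lemma~\ref{lem:tests} then gives
\begin{equation}\label{eq:mass}
\sum_jp\,x_j(t_j)\le\frac J\lambda,\qquad \sum_{j:\,t_j\le t}p\,x_j(t)\le\frac1\lambda .
\end{equation}

\emph{Step 1.} Put $\Sigma_j=\sum_{n>t_j}p\,x_j(n-1)\Delta T^s_j(n)$. We show that
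\begin{equation}\label{eq:sigma}
\sum_j\Sigma_j\le 9J/\lambda .
\end{equation}
Give each time $t$ a weight, equal to the probability that $t$ is the first $\lambda$-special time of a visit. The weights are at most $1$ and sum to $J$. So we can partition the times into at most $J+1\le2J$ intervals of weight at most $2$. On average, at most $3$ visits are $\lambda$-special during a given interval, counting the one in progress at its start. Each visit tests $j$ at most once. Hence $T_j^s$ grows by at most $3$ over the steps $n$ with $n-1$ in the interval.

If the interval starts at $t$, the nodes with $t_j\le t$ contribute at most $3/\lambda$ to $\sum_j\Sigma_j$ during it, by~\eqref{eq:mass}. Over all intervals this gives $6J/\lambda$. For each $j$, there only remains the interval that contains $t_j$, which contributes at most $3p\,x_j(t_j)$. These terms sum to at most $3J/\lambda$, and~\eqref{eq:sigma} follows.

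\emph{Step 2.} Fix a node $j$ for which $T_j$ eventually exceeds $\Lambda$, and let $t'$ be the first time it does. Apart from the first visit of the walk, a $\Lambda$-special visit to $j$ contains $t'$ or begins later. The expected number of these visits is at most
\begin{align}
w_j(t')+\sum_{n>t'}p\,x_j(n-1)\Delta T_j(n)
&\le\big(2(\Lambda+1)+2b\lambda\big)\,p\,x_j(t')+\Sigma_j\notag\\
&\le3\Lambda\,p\,x_j(t')+\Sigma_j,\label{eq:count}
\end{align}
by Lemma~\ref{lem:tests},~\eqref{eq:ordinary} and~\eqref{eq:decay}.

Between $t_j$ and $t'$, $T_j$ grows by at least $\Lambda-\lambda-1\ge\frac34\Lambda$. If $T_j^s$ grows by at least $\Lambda/4$, then $\Lambda\,p\,x_j(t')\le4\Sigma_j$, because $x_j$ is nonincreasing. Otherwise $T_j^o$ grows by at least $\Lambda/2$. Then $u_j$ grows by at least $\Lambda/(4\lambda)$, and~\eqref{eq:decay} gives
\[
\Lambda\,x_j(t')\le\Lambda e^{b-\Lambda/(8\lambda)}x_j(t_j)=\frac\Lambda\lambda\,e^{-\Lambda/(16\lambda)}x_j(t_j)\le6\,x_j(t_j).
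\]
In both cases,~\eqref{eq:count} is at most $13\Sigma_j+18p\,x_j(t_j)$. We sum over $j$, use~\eqref{eq:mass} and~\eqref{eq:sigma}, and add the first visit.
\end{proof}

Let $\lambda_0=270$ and $\lambda_{k+1}=16(b+\log\lambda_k)\lambda_k$. Since $135/\lambda_k\le\frac12$, Lemmas~\ref{lem:visits} and~\ref{lem:boot} give by induction
\[
J(\lambda_k)\le2+H\prod_{l<k}\frac{135}{\lambda_l}.
\]
Take the first $k$ for which the right side is at most $3$, and put $g=\lambda_k$. This number depends only on $b$ and $d$, and is nondecreasing in $d$.

We have $\log\lambda_{l+1}-\log\lambda_l=\log\log\lambda_l+O(1)$, so $\log\lambda_l\sim l\log l$. The chosen $k$ therefore satisfies $\frac12k^2\log k\sim\log d$ as $d\to\infty$. It follows that $\log k\sim\frac12\log\log d$ and
\begin{equation}\label{eq:g}
g=\LL(d)^{1+o(1)}.
\end{equation}
From now on, \emph{special} means $g$-special, and \emph{ordinary} means not special. We have proved the following.

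\begin{proposition}\label{prop:spread}
For every flow and every starting slot, the expected number of special visits is at most $3$, and
\[
\prob\big(W_t=(j,c),\text{ and the walk is ordinary at time }t\big)\le2gp\,\pi_{j,c}(t).
\]
\end{proposition}

Each special visit tests a given node at most once. So for any node $v$ and any deterministic weights $\omega_n\in[0,1]$,
\begin{equation}\label{eq:exposure}
\sum_n\omega_n\Delta T_v(n)\le3+2g\sum_n\omega_n\Delta u_v(n).
\end{equation}

\subsection{Second derivatives}

We need an estimate in the spirit of Tanaka's formula for local time. It limits the number of excursions that two independent bounded processes can make while they are close.

\begin{lemma}\label{lem:exc}
Let $Y,Y'$ be processes on the times $0,\dots,M$, adapted to a filtration $(\mathcal F_n)$ and bounded by $A$ in absolute value. Assume that $\Delta Y_n$ and $\Delta Y'_n$ are independent given $\mathcal F_{n-1}$, that $\E\sum_n|\E[\Delta Y_n\mid\mathcal F_{n-1}]|\le A$, and that $Y'$ satisfies the same drift bound.

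Let $0<\eta\le A$, and let $\sigma_1\le\tau_1\le\sigma_2\le\cdots$ be stopping times, possibly infinite. Assume that $|Y-Y'|\le2\eta$ at each finite $\sigma_k$, and that $\tau_k$ is the first later time when $Y$ or $Y'$ is more than $\eta/4$ away from its value at $\sigma_k$. Then the expected number of finite $\sigma_k$ is at most $CA/\eta$.
\end{lemma}

\begin{proof}
By scaling, take $\eta=1$. The function $\psi(z)=\sqrt{1+z^2}-1$ is even, convex and $1$-Lipschitz, and $\psi(z)\asymp\min(z^2,|z|)$. Put $B(z,\delta)=\psi(z+\delta)-\psi(z)-\psi'(z)\delta$. As $\psi''$ is at most $1$, and is bounded away from $0$ on $[-4,4]$, we have
\[
0\le B(z,\delta)\le C\psi(\delta)\ \text{ for all }z,\qquad \psi(\delta)\le CB(z,\delta)\ \text{ for }|z|\le3 .
\]
Let $Z=Y-Y'$. Telescoping $\psi(Z_n)$ and using the drift bounds, we get $\E\sum_nB(Z_{n-1},\Delta Z_n)\le4A$.

Let $I$ be the predictable set of steps $n$ with $\sigma_k<n\le\tau_k$ for some $k$. For $n\in I$ we have $|Z_{n-1}|\le3$. Hence $\E\sum_{n\in I}\psi(\Delta Z_n)\le CA$. By conditional independence and Jensen's inequality,
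\[
\E[\psi(\Delta Z_n)\mid\mathcal F_{n-1}]\ge\E[\psi(\Delta Y_n)\mid\mathcal F_{n-1}]-\big|\E[\Delta Y'_n\mid\mathcal F_{n-1}]\big| .
\]
So $\E\sum_{n\in I}\psi(\Delta Y_n)\le CA$. Now we telescope $\psi(Y_n-Y_{\sigma_k})$ on each interval:
\[
\E\sum_{k:\,\sigma_k<\infty}\psi(Y_{\tau_k\wedge M}-Y_{\sigma_k})\le A+C\,\E\sum_{n\in I}\psi(\Delta Y_n)\le CA .
\]
The same holds for $Y'$. Each finite $\tau_k$ contributes at least $\psi(\frac14)$ to one of the two sums. At most one finite $\sigma_k$ has $\tau_k=\infty$, and $A\ge1$.
\end{proof}

\begin{proposition}\label{prop:hess}
Consider a flow and a functional $\ell=\sum_{t=0}^M\langle a_t,s(t)\rangle$ with fixed coefficients. Suppose that $\E\sum_{n\ge t}|a_n(W_n)|\le A$ for the walk started at any time $t$ from any slot. Then, for all slots $\alpha$ and $\beta$,
\[
|\partial_\alpha\partial_\beta\ell|\le C\,p\,A\,g\log H .
\]
\end{proposition}

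\begin{proof}
\emph{Reduction to encounters.} Let $h_t$ be the gradient of $\sum_{n\ge t}\langle a_n,s(n)\rangle$ with respect to $s(t)$. By~\eqref{eq:first}, $|h_t(\gamma)|\le A$ for every slot $\gamma$. The process $Y_t=\chi_th_t(W_t)$ has drift $-\chi_{n-1}a_{n-1}(W_{n-1})$ at step $n$, so it satisfies the bounds of Lemma~\ref{lem:exc}.

Let $Q_n$ be the Hessian of $\langle h_n,s(n)\rangle$ with respect to $s(n-1)$, with $h_n$ held fixed. The chain rule gives
\begin{equation}\label{eq:chain}
\partial_\alpha\partial_\beta\ell=\sum_n\sum_{\gamma,\gamma'}Q_n(\gamma,\gamma')\,\partial_\alpha s_\gamma(n-1)\,\partial_\beta s_{\gamma'}(n-1).
\end{equation}
By~\eqref{eq:step}, the nonzero entries of $Q_n$ join a slot $(i,1)$ to a slot $(j,c)$, where $\{i,j\}=e_n$. Such an entry equals
\[
-p\big(h_n(i,1)+h_n(j,1)\big)\ \text{ if }c=1,\qquad -p\big(h_n(j,c)-h_n(j,c-1)\big)\ \text{ if }c\ge2 .
\]
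Its absolute value is at most $p\rho$, where $\rho=\max(\rho_1,\rho_2)\le 2A$ and
\[
\rho_1=|h_n(i,1)+h_n(j,c)|,\qquad \rho_2=|h_n(j,c)-h_n(j,c-1)|,
\]
with the convention $\rho_2=0$ for $c=1$.

Run independent walks $W,W'$ from $\alpha,\beta$, and define $Y'$ from $W'$ like $Y$. An \emph{encounter} is a step $n$ such that
\[
e_n=\{i,j\},\qquad W_{n-1}=W_n=(i,1),\qquad W'_{n-1}=W'_n=(j,c).
\]
Its \emph{size} is the number $\rho$ above. At any step, both walks stay in place with probability at least $(1-p)^2\ge\frac12$. By~\eqref{eq:first},~\eqref{eq:chain} and the symmetry between $\alpha$ and $\beta$, it is enough to show that the expected total size of the encounters is at most $CAg\log H$.

Reversing the initial sign of $W'$ reverses all its signs and does not affect its positions. So it is enough to prove this bound, for arbitrary initial signs, for the encounters at which the two signs are opposite. We only count those. They satisfy $|Y_n-Y'_n|=\rho_1\le\rho$.

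\emph{Encounters of a given size.} Fix $\eta\le A$, and consider the encounters with $\eta<\rho\le2\eta$. Let $\sigma_1$ be the first one. Define $\tau_k$ as in Lemma~\ref{lem:exc}, and let $\sigma_{k+1}$ be the first one after $\tau_k$. We claim that, given the past at a finite $\sigma_k$, the expected number of these encounters in $(\sigma_k,\tau_k]$ is at most $Cg$.

Restart both walks at $\sigma_k$, and apply Proposition~\ref{prop:spread} to the restarted walks, which are independent. We classify an encounter at step $n$ by the status of the walks at time $n-1$.
\begin{itemize}
\item \emph{Both are special.} Two given visits produce at most one encounter. So the expected number is at most $3\cdot3$.

\item \emph{Exactly one is special.} Say that it is at node $j$, and that $e_n=\{i,j\}$. The other walk is ordinary and at node $i$ with probability at most $2gp\,x_i(n-1)$. This is $2g$ times the probability that the special walk moves at step $n$. On average, each walk makes at most $3b$ moves while it is special. So the expected number is at most $12bg$.

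\item \emph{Both are ordinary and $\rho_1>\eta$.} Let $\tau\ge\tau_k$ be the first time when $Y$ leaves the window of radius $\eta/4$ around $Y_{\sigma_k}$. It depends only on $W$. The expected number is at most
\[
2g\sum_n\ \sum_{(i,j):\,\{i,j\}=e_n}\prob\big(W_{n-1}=(i,1),\,\tau\ge n\big)\sum_{c:\,\rho_1>\eta}p\,\pi_{j,c}(n-1).
\]
The last sum is at most the conditional probability that $\tau=n$. Indeed, staying at $(i,1)$ and jumping to $(j,c)$ give values of $Y_n$ that differ by $\rho_1$. If staying leaves the window, then $\tau=n$ has conditional probability at least $1-p\ge p$. If it does not, then every jump with $\rho_1>\eta$ leaves the window. So the total is at most $2g\sum_n\prob(\tau=n)\le2g$.

\item \emph{Both are ordinary and $\rho_2>\eta$.} We argue in the same way with the exit time of $Y'$. The walk $W$ is ordinary and at $(i,1)$ with probability at most $2gp\,x_i(n-1)$. This is $2g$ times the probability that $W'$ goes from $(j,c)$ to $(j,c-1)$. Making this move and staying give values of $Y'_n$ that differ by $\rho_2$. The total is again at most $2g$.
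\end{itemize}
This proves the claim. By Lemma~\ref{lem:exc}, the expected number of encounters with $\eta<\rho\le2\eta$, including the $\sigma_k$ themselves, is at most $CgA/\eta$. Their expected total size is at most $CgA$.

\emph{Summation.} We apply this with $\eta=A2^{-l}$ for $0\le l\le\lceil2\log_2H\rceil$. The remaining encounters have size at most $A/H^2$. By Lemma~\ref{lem:visits}, their expected number is at most $H^2$, since two visits produce at most one encounter.
\end{proof}

\subsection{Replacement}

Let $f$ be a polynomial in $(q_1,\dots,q_M)$. We replace $p$ by $\xi_t$ for $t=1,2,\dots$ in turn. Taylor's formula gives
\begin{equation}\label{eq:lind}
|\E f(\xi)-f(p,\dots,p)|\le\frac p2\sum_t\E\sup_{q\in[0,1]}\Big|\frac{\partial^2f}{\partial q_t^2}(\xi_1,\dots,\xi_{t-1},q,p,\dots,p)\Big| .
\end{equation}
Let $I_t$ be the indicator that both nodes of $e_t$ have quota left in $s(t-1;\xi)$. For the parameters in~\eqref{eq:lind}, step $t$ lowers two coordinates of the state by $qI_t$, and the later steps form a flow. The pair $e_t$ is a stable link with probability $p\,\E I_t$. Hence
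\begin{equation}\label{eq:links}
\sum_tp\,\E I_t\le bN,\qquad \sum_{t:\,v\in e_t}p\,\E I_t\le b\quad\text{for each node }v .
\end{equation}

\paragraph{Proof of~\eqref{eq:l1}.} Take $f=\langle a,s(t^*)\rangle$, for a time $t^*$ and a vector $a$ with entries $\pm1$. By Proposition~\ref{prop:hess} with $A=1$, the second derivative in~\eqref{eq:lind} is at most $CI_t\,pg\log H$. By~\eqref{eq:links}, the error is at most $Cdg\log H$. It remains to maximize over $a$.

\paragraph{Proof of~\eqref{eq:tv}.} Fix an event $\mathcal A$ that depends on the mate sets of the nodes of $R$. For each index $\nu=(v,n)$ with $v\in R$ and $e_n=\{v,j\}$, put $o_\nu=q_nx_j(n-1)$. Let $F(o)$ be the probability of $\mathcal A$ when the offers $\nu$ occur independently with probabilities $o_\nu$, and each $v\in R$ keeps its first $b(v)$ offers. The function $F$ is multilinear.

Let $f=F(o)$, viewed as a function of the $q_n$. Then $f(\xi)$ is the indicator of $\mathcal A$ in the stable configuration, and $f(p,\dots,p)$ is the probability of $\mathcal A$ under $\bigotimes_{v\in R}\hat D_v$.

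Fix $t$ and the parameters in~\eqref{eq:lind}. Dots denote derivatives in $q_t$, and subscripts denote derivatives of $F$. We have
\begin{equation}\label{eq:ddot}
\ddot f=\sum_{\nu\ne\nu'}F_{\nu\nu'}\,\dot o_\nu\dot o_{\nu'}+\sum_\nu F_\nu\,\ddot o_\nu .
\end{equation}
If $I_t=0$, at most one $o_\nu$ depends on $q_t$, and it does so linearly. Then $\ddot f=0$.

Suppose that $I_t=1$, and consider the flow that starts at time $t$, with $u_v(t)=0$. Only the indices $\nu=(v,n)$ with $n\ge t$ matter. Put $\omega_\nu=1$ if $n=t$, and
\[
\omega_\nu=\min\big(1,\ e^{(b+1)/2-u_v(n-1)/4}\big)\quad\text{if }n>t .
\]
The offer $\nu$ has an effect only if $v$ received fewer than $b$ offers at the steps strictly between $t$ and $n$. Even if one of these offers is omitted, this has probability at most $\omega_\nu^2$. Therefore
\[
|F_\nu|\le\omega_\nu,\qquad|F_{\nu\nu'}|\le2\min(\omega_\nu^2,\omega_{\nu'}^2)\le2\,\omega_\nu\omega_{\nu'} .
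\]
Comparison with an integral gives $\sum_{n>t}\omega_{(v,n)}\Delta u_v(n)\le C$. So, by~\eqref{eq:exposure}, a walk started from any slot at time $t$ or later satisfies
\begin{equation}\label{eq:weighted}
\sum_{v\in R}\sum_n\omega_{(v,n)}\Delta T_v(n)\le C|R|g .
\end{equation}

By~\eqref{eq:first} and~\eqref{eq:weighted}, the sum of $\omega_\nu|\dot o_\nu|$ over the indices with $n>t$ is at most $C|R|pg$. There are $\kappa_t=|e_t\cap R|$ indices with $n=t$, and they satisfy $|\dot o_\nu|\le1$ and $\ddot o_\nu=0$. This bounds the first sum in~\eqref{eq:ddot}.

For the second sum, we freeze the numbers $F_\nu$ and consider the linear functional $\ell=\sum_{\nu:\,n>t}F_\nu o_\nu$ of the flow. By~\eqref{eq:weighted}, Proposition~\ref{prop:hess} applies with $A=C|R|pg$. Altogether,
\[
|\ddot f|\le CI_t\Big(\one\{\kappa_t=2\}+\kappa_t|R|\,pg+|R|^2p^2g^2\log H\Big).
\]
At most $|R|^2$ steps have $\kappa_t=2$. By~\eqref{eq:lind} and~\eqref{eq:links}, the error on the probability of $\mathcal A$ is at most
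\[
C|R|^2\big(p+pg+Np^2g^2\log H\big).
\]

Both~\eqref{eq:tv} and~\eqref{eq:l1} now hold with $\Gamma_b(d)=Cg\log H$. By~\eqref{eq:g}, this proves Theorem~\ref{th:upper}.\hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The proof has three steps:
\begin{itemize}
\item we describe a basic operation between two sets of nodes;
\item we build from it an amplifier, which detects a small change in the number of free nodes of its input;
\item we supply an input whose random fluctuations are large enough to be detected.
\end{itemize}

All quotas are $1$, so a state is just a vector $(x_i)$. Limits are taken as $p\to0$, with $\varepsilon$ fixed. We put
\[
K=3\log\frac1p,\qquad k=\bigg\lfloor2(1-\varepsilon)\sqrt{\frac{\log(1/p)}{\log\log(1/p)}}\bigg\rfloor,\qquad y_0=6k\Big(\frac6k\Big)^k .
\]
Then
\begin{equation}\label{eq:params}
y_0=\LL(1/p)^{-1+\varepsilon+o(1)},\qquad \tfrac12k^2\log k\sim(1-\varepsilon)^2\log(1/p).
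\end{equation}

We only specify the beginning of the list of pairs. All other pairs come afterwards, in any order, and play no role. Each set of nodes that we use is labeled \emph{left} or \emph{right}, and each specified pair joins the two sides.

\subsection{Scans}

The \emph{mass} of a set $S$ at a given time is $\mu(S)=p\sum_{i\in S}x_i$. A step removes the same mass from its two nodes.

We say that $S$ \emph{scans} $S'$ when we list all the pairs between the first node of $S$ and $S'$, then all those between the second node of $S$ and $S'$, and so on. In a flow, the turn of node $i$ multiplies $x_i$ by
\begin{equation}\label{eq:turn}
\prod_{j\in S'}(1-px_j)=e^{-z},\qquad\mu(S')\le z\le(1+p)\mu(S'),
\end{equation}
where the values are taken at the start of the turn.

\begin{lemma}\label{lem:scan}
In a flow, let a set of mass $\alpha$ scan a set of mass $\beta$. Up to an error $O(p\alpha)$, their final masses are the numbers $\alpha',\beta'$ given by
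\begin{equation}\label{eq:scan}
e^{\alpha'}-1=(e^\alpha-1)e^{-\beta},\qquad e^{\beta'}-1=(e^\beta-1)e^{-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:turn}, the turn of a node of mass $\delta\le p$ lowers the current mass $m$ of the scanned set by $\delta(1-e^{-m})+O(p\delta)$. Up to $O(p\delta)$, this is the effect of the differential equation $\dot m=-(1-e^{-m})$ during a time $\delta$. This equation does not increase distances, so the errors add up to $O(p\alpha)$. Along its solutions, $e^m-1$ decays exponentially at rate $1$. This gives $\beta'$. The value of $\alpha'$ follows from $\alpha'-\beta'=\alpha-\beta$.
\end{proof}

\subsection{The amplifier}

The input of the amplifier is a right set $P_0$. All its other nodes are new, so they start with $x_i=1$.

\begin{proposition}\label{prop:amp}
There is a sequence of scans that uses $P_0$ and $o(p^{-2+\varepsilon})$ new nodes, including a node $v$ and a set $U$, with the following property. All pairs between $v$ and $U$ occur in these scans. Start the flow from any values on $P_0$, with total mass $K+y$. Then, uniformly in $P_0$ and in these values, the mean-field probability that $v$ has its mate in $U$ is
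\[
1-o(1)\ \text{ if }|y|\le2p,\qquad o(1)\ \text{ if }y_0\le|y|\le1 .
\]
\end{proposition}

\paragraph{Construction.}
We maintain a \emph{register} $(P,Q)$, made of a right set and a left set. Its \emph{balance} is $\mu(P)-\mu(Q)$. At the start, a new left set $Q_0$ of $\lceil K/p\rceil$ nodes scans $P_0$, and the register is $(P_0,Q_0)$.

We also use a rooted tree whose vertices are disjoint sets of new nodes, called \emph{blocks}. The root is $\{v\}$ and has level $k+1$. The children of a block of level $l$ have level $l-1$, and the leaves have level $0$. Even levels are left and odd levels are right. A block of level $l\le k$ has $\lceil k^{-l-1}/p\rceil$ nodes, so its initial mass $\gamma_l$ lies in $[k^{-l-1},2k^{-l-1}]$. The numbers of children are chosen below.

The list is obtained by \emph{treating} the root, according to the following rules:
\begin{itemize}
\item To treat a leaf $S$, let $S$ scan $P$.
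\item To treat any other block $S$, take its children $S'$ in turn. Treat $S'$, let $S$ scan $S'$, and then recycle $S'$.
\item To \emph{recycle} $S'$, take a new right set $P'$ and a new left set $Q'$ of $\lceil K/p\rceil$ nodes each. Add $|S'|$ new nodes to the one that is opposite to $S'$. Each of $P$, $Q$ and $S'$ scans the new set on its opposite side, and is never used again. Then $Q'$ scans $P'$, and $(P',Q')$ becomes the register.
\end{itemize}
No pair is listed twice. A block is \emph{open} from the start of its treatment until it is recycled.

\paragraph{The ideal system.}
We first study a simplified system, which only records the masses of the register and of the open blocks. Call the register \emph{canonical} with balance $B$ if
\[
\mu(P)=\log(1+e^{B}),\qquad\mu(Q)=\log(1+e^{-B}).
\]
The ideal system starts with a canonical register of balance $y\in[-1,1]$. The scans outside recyclings follow~\eqref{eq:scan} exactly. Recycling a block $S'$ of level $l$ produces a canonical register of balance
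\begin{equation}\label{eq:recycle}
\mu(P)-\mu(Q)\pm\big(\mu(S')-\gamma_l\big),
\end{equation}
with the sign $+$ if $S'$ is right and $-$ if it is left. The register is thus canonical at the start of every treatment.

Give right masses the sign $+$ and left masses the sign $-$. In these signed coordinates, the Jacobian of each ideal operation has nonnegative entries, and its columns sum to $1$. For a scan, this is because $\alpha'$ increases with $\alpha$ and decreases with $\beta$, the symmetric statement holds for $\beta'$, and $\beta-\alpha$ is conserved. For a recycling, it is immediate from~\eqref{eq:recycle}. Hence the ideal operations preserve the coordinatewise order between two runs, preserve the sum of their signed differences, and do not increase $\ell^1$ distances.

At all times, the balance differs from $y$ by a signed sum of the masses lost by the open blocks. There is at most one open block per level. So the balance stays in $[-2,2]$, and $\mu(P),\mu(Q)\le3$.

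During the treatment of a block $S$, let $z(S)$ be the sum of the masses of the sets that $S$ has scanned, each taken just before the scan. If $S$ has level $l\le k$, then~\eqref{eq:scan} gives
\begin{equation}\label{eq:z}
e^{\mu(S)}-1=(e^{\gamma_l}-1)\,e^{-z(S)}.
\end{equation}

\paragraph{Choice of the tree.}
The \emph{reference run} is the ideal run with $y=0$. We build the tree along this run: a block $S$ of level $l\ge1$ receives new children until $z(S)\ge k$. The tree is then fixed, and it is used for all inputs.

In the reference run, every treatment ends with $z(S)\le k+1$. By~\eqref{eq:z}, a block of level $l\le k$ then has mass at least $\frac12\gamma_le^{-k-1}$. So a block of level $l\ge1$ has at most $2(k+1)e^{k+1}k^{l}$ children. In particular, the construction terminates, and the root has at most $p^{-o(1)}$ children. By~\eqref{eq:params}, the number of blocks is at most
\begin{equation}\label{eq:size}
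\exp\big(\tfrac12k^2\log k+O(k^2)\big)=p^{-(1-\varepsilon)^2+o(1)} .
\end{equation}
Each block uses $O(K/p)$ nodes, including those needed to recycle it. As $(1-\varepsilon)^2<1-\varepsilon$, there are $o(p^{-2+\varepsilon})$ new nodes.

Call \emph{early} the children of the root up to the first one after which $z(\{v\})\ge1/k$ in the reference run. Let $U$ be the union of the other children of the root. In any run, let $z_1$ be the value of $z(\{v\})$ after the early children, and let $z_2$ be its final value. In the reference run,
\begin{equation}\label{eq:ref}
1/k\le z_1\le2/k,\qquad k\le z_2\le k+1 .
\end{equation}

\paragraph{Amplification.}
We compare the reference run with the ideal run from another input $y$, whose quantities carry a tilde. Put
\[
\delta(S)=|\tilde\mu(S)-\mu(S)|,\qquad\theta(S)=|\tilde z(S)-z(S)| .
\]
The two runs are ordered in signed coordinates. So each operation conserves the sum of $\delta$ over the sets that it involves. Also, all the children of a block $S$ are perturbed in the same direction. Hence $\theta(S)$ is the sum of $\delta$ over the sets that $S$ has scanned, each taken just before the scan, and it does not decrease during the treatment.

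For $0<m\le1$, the derivative of $\log(e^m-1)$ with respect to $\log m$ lies in $[1,2]$. So~\eqref{eq:z} gives, during the treatment of a block of level $l\le k$,
\begin{equation}\label{eq:ratio}
\tfrac12\theta(S)\le\big|\log\tilde\mu(S)-\log\mu(S)\big|\le\theta(S),
\end{equation}
and consequently
\begin{equation}\label{eq:delta}
\tfrac13\,\mu(S)\min(\theta(S),1)\le\delta(S)\le\gamma_l\,\theta(S).
\end{equation}

\begin{lemma}\label{lem:gain}
Let $S$ be a block of level $l\le k$. If $\delta(P)+\delta(Q)\ge\eta$ at the start of its treatment, then at the end of its treatment
\[
\theta(S)\ge\min\big(\tfrac19(k/6)^l\eta,\ k/3\big).
\]
\end{lemma}

\begin{proof}
We use induction on $l$. For a leaf, both registers are canonical, and their balances differ by $\delta(P)+\delta(Q)$. The derivative of $\log(1+e^B)$ is at least $\frac19$ on $[-2,2]$. So $\theta(S)\ge\eta/9$.

Let $l\ge1$. Each time the treatment of a child begins, conservation gives $\delta(S)+\delta(P)+\delta(Q)\ge\eta$. If $\delta(S)\ge\eta/2$ at one of these times, then~\eqref{eq:delta} gives $\theta(S)\ge k^{l+1}\eta/4$, which is enough.

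Otherwise, the induction hypothesis applies to every child $S'$, with $\eta/2$. The reference masses of the children sum to at least $k$. By~\eqref{eq:delta},
\[
\theta(S)=\sum_{S'}\delta(S')\ge\frac k3\,\min\Big(\frac19\Big(\frac k6\Big)^{l-1}\frac\eta2,\ 1\Big),
\]
which is the required bound.
\end{proof}

Suppose that $y_0\le|y|\le1$. We always have $\delta(\{v\})\le p$. So $\delta(P)+\delta(Q)\ge|y|-p\ge y_0/2$ when the treatment of a child of the root begins. By Lemma~\ref{lem:gain}, each of these children ends with $\theta\ge k/3$. By~\eqref{eq:ratio}, either all their masses are multiplied by at least $e^{k/6}$, or all are divided by at least $e^{k/6}$. With~\eqref{eq:ref}, we get
\begin{equation}\label{eq:pert}
\tilde z_1\ge e^{k/6}/k\qquad\text{or}\qquad\tilde z_2\le(k+1)e^{-k/6}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:amp}]
We compare the flow with the ideal run that has the same input $y$. We claim that each operation changes the masses as its ideal version does, up to $O(pK)$, as long as the accumulated $\ell^1$ error is at most $1$. For the scans outside recyclings, and for the creation of the first register, this follows from Lemma~\ref{lem:scan} and $e^{-K}=p^3$.

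In a recycling, the sets $P$, $Q$ and $S'$ have total mass at most $8$. So $P'$ and $Q'$ keep a mass of at least $K-8$ during the first three scans. By~\eqref{eq:turn}, the three old sets are left with mass $O(p^3)$. The difference $B=\mu(P')-\mu(Q')$ is then within $O(p^3)$ of~\eqref{eq:recycle}. For the last scan,~\eqref{eq:scan} reads
\[
e^{\beta'}=1+e^{B}-O(p^3),\qquad e^{\alpha'}=1+e^{-B}-O(p^3).
\]
Lemma~\ref{lem:scan} now gives the claim.

Ideal operations do not increase $\ell^1$ distances, so these errors simply add up. By~\eqref{eq:size}, their total is $o(p^{\varepsilon})$. If $|y|\le2p$, the flow is therefore also within $o(p^\varepsilon)$ of the reference run.

The root has at most $p^{-o(1)}$ children. By~\eqref{eq:turn}, the mean-field probability that the mate of $v$ is in $U$ is thus $e^{-z_1}-e^{-z_2}+o(1)$, where $z_1\le z_2$ are taken in the relevant ideal run. If $|y|\le2p$, this tends to $1$ by~\eqref{eq:ref}. If $y_0\le|y|\le1$, it tends to $0$ by~\eqref{eq:pert}.
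\end{proof}

\subsection{The random input}

Put $\sigma=\LL(1/p)^{-1+2\varepsilon}$. Then $\sigma\to0$, $\sigma=p^{o(1)}$, and $y_0=o(\sigma)$ by~\eqref{eq:params}.

The list starts with $r=\lfloor\sigma^2/p\rfloor$ disjoint \emph{cells}. In each cell, a left set of $\lfloor1/(8p)\rfloor$ nodes scans a right set of the same size. Let $S_0$ be the union of the left sets, and let $\bar\mu$ be its mean-field mass after these scans. Next, $S_0$ scans a new right set $P_0$ of $\lceil(\bar\mu+K)/p\rceil$ nodes. The amplifier follows, with input $P_0$. The number of nodes used is at most
\[
\tfrac38\sigma^2p^{-2}+O(K/p)+o(p^{-2+\varepsilon})\le\sigma^2p^{-2}\le N .
\]

\paragraph{The mean-field law.}
While $S_0$ scans $P_0$, the mass of $P_0$ stays at least $K$. By~\eqref{eq:turn}, $S_0$ is left with mass at most $\bar\mu e^{-K}\le p^2$. So $P_0$ ends with mass $K+y$, where $0\le y\le2p$. By Proposition~\ref{prop:amp}, the mate of $v$ is in $U$ with probability $1-o(1)$ under $\hat D_v$.

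\paragraph{The true law.}
Let $Z$ be the number of links made in one cell. Since~\eqref{eq:step} does not increase $\ell^1$ distances, changing one $\xi_t$ changes $Z$ by at most $1$. With probability at least $\frac34$, no other acceptable pair of the cell's scan meets $e_t$. In that case, making $e_t$ acceptable increases $Z$ by $1$.

Reveal the $\Theta(p^{-2})$ pairs of the scan in order. We get the martingale decomposition
\[
Z-\E Z=\sum_t(\xi_t-p)\zeta_t,
\]
where $\zeta_t$ is predictable, $|\zeta_t|\le1$, and $\E\zeta_t\ge\frac34-\frac14=\frac12$. Hence $\operatorname{Var}Z\asymp1/p$. Rosenthal's inequality~\cite{HH} states that martingale differences $X_t$ satisfy
\[
\E\Big(\sum_tX_t\Big)^4\le C\,\E\Big(\sum_t\E[X_t^2\mid\mathcal F_{t-1}]\Big)^2+C\sum_t\E X_t^4 .
\]
It gives $\E(Z-\E Z)^4=O(p^{-2})$. Lastly, a cell is a system of degree at most $\frac14$. By~\eqref{eq:l1}, $\E Z$ is within $O(1)$ of its mean-field value.

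Let $\mu^*$ be $p$ times the number of free nodes of $S_0$ after the cells. The cells are independent, so
\[
\E\mu^*-\bar\mu=O(pr)=O(\sigma^2),\qquad\operatorname{Var}\mu^*\asymp pr\asymp\sigma^2 .
\]
As $r\to\infty$, Lyapunov's central limit theorem applies to $\mu^*$. Since $y_0=o(\sigma)$ and $\sigma\to0$, we have with probability $1-o(1)$
\[
2y_0\le|\mu^*-\bar\mu|\le\tfrac12 .
\]

On this event, $P_0$ keeps at least $(K-1)/p$ free nodes while it is scanned by $S_0$. So each free node of $S_0$ fails to find a mate with probability at most $e^{1-K}=O(p^3)$. There are at most $p^{-2}$ of these nodes, so they all find a mate with probability $1-o(1)$. Then $P_0$ has $(K+y)/p$ free nodes, with $y=\bar\mu-\mu^*+O(p)$. In particular, $y_0\le|y|\le1$.

Condition on such an outcome. The free nodes of $P_0$ and the new nodes of the amplifier form a system of $o(p^{-2+\varepsilon})$ nodes, whose pairs have not been revealed yet. By Proposition~\ref{prop:amp}, the mean-field probability in this smaller system that $v$ has its mate in $U$ is $o(1)$. Theorem~\ref{th:upper} applies to it, with an error at most $p^{\varepsilon}\,\Gamma_1(1/p)^2=o(1)$. The event is decided by the end of the amplifier, so the later pairs do not affect it. Its probability under $D_v$ is therefore $o(1)$. This proves Theorem~\ref{th:lower}.\hfill$\square$

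\end{document}
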